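# Limits of distance-based classification rules for functional data

Claude

*Autonomous unpublished manuscript*

*Limites des règles de classification fondées sur les distances pour des données fonctionnelles*

**Abstract.** A classification rule is called radial if it sees the training curves only through their labels and their distances to the curve being classified. Nearest neighbors rules and kernel rules are radial. We prove that a separable Banach space admits a universally consistent radial rule if and only if it is finite-dimensional. The obstruction persists for smooth or analytic curves and for weaker norms. For Hilbertian norms, it disappears only when the Bernstein widths become doubly exponentially small. An explicit strongly consistent rule shows that this order is exact.

**Résumé.** Une règle de classification est dite radiale si elle n'utilise les courbes d'apprentissage qu'à travers leurs étiquettes et leurs distances à la courbe à classer. Un espace de Banach séparable admet une règle radiale universellement consistante si et seulement s'il est de dimension finie. Pour les normes hilbertiennes plus faibles, le seuil est une décroissance doublement exponentielle des épaisseurs de Bernstein.

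**2020 Mathematics Subject Classification.** 62G20, 62H30, 62R10, 28A15.

## 1. Introduction

Let $(\mathscr F,\|\cdot\|)$ be a separable real Banach space of curves, and let $\rho\le\|\cdot\|$ be a second norm on $\mathscr F$. The first norm describes the regularity of the curves, and the second is used to compare them. The two may coincide. Write $B_{x,r}=\{y:\rho(x-y)\le r\}$.

A random pair $(X,Y)\in\mathscr F\times\{0,1\}$ is described by the law $\mu$ of $X$ and by $\eta(x)=\mathbb P(Y=1\mid X=x)$. Its Bayes error is $L^*=\int\min(\eta,1-\eta)\,d\mu$. From a sample $D_n$ of independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$, a rule builds a classifier $g_n$ with error $L_n=\mathbb P(g_n(X)\ne Y\mid D_n)$. The rule is consistent if $\mathbb EL_n\to L^*$, and strongly consistent if $L_n\to L^*$ almost surely. These properties are universal if they hold for every $(\mu,\eta)$.

We call a rule *radial* if
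$$g_n(x)=\Phi_n\big(x;\,(\rho(x-X_1),Y_1),\dots,(\rho(x-X_n),Y_n)\big),\tag{1}$$
where $\Phi_n$ is measurable and may be randomized independently of the data. This covers the $k$-nearest neighbors ($k$-NN) rule, its weighted versions, and the kernel rules of functional data analysis [6]. Weights may have any sign, and $k$ or the bandwidth may be any function of $x$ and of the labeled distances.

In finite dimension the $k$-NN rule is universally consistent [15]. For functional data, consistency results rely on the Besicovitch condition
$$\frac1{\mu(B_{x,r})}\int_{B_{x,r}}\eta\,d\mu\longrightarrow\eta(x)\quad\text{as }r\to0,\tag{2}$$
or on a variant of it. This is the case in [1] for the moving window rule and in [3] for the $k$-NN rule, and both papers give examples of inconsistency. Younso [17] states consistency and strong consistency of the $k$-NN rule when (2) holds in measure. Pestov [12] has since shown that convergence in measure cannot replace convergence almost everywhere, and has characterized the complete separable spaces in which this rule is universally consistent; see also [8]. Condition (2) can fail even for Brownian motion in $L^2$ [16].

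Universally consistent rules exist in every separable metric space [9, 10], but they use distances between training points or prototypes. One may therefore ask whether (2) can be avoided within the class (1), by better weights, a better norm, or smoothness of the curves.

The closest earlier result that we know on the whole class (1) comes from Davies [4], who built two distinct measures on a compact metric space that agree on all balls. Taking them as class distributions defeats every radial rule on that space, and hence on $C[0,1]$, which contains it isometrically. That argument needs exact coincidences of distances, which a general norm need not provide. Moreover, measures on a separable Banach space are determined by their values on all its balls [14].

In this paper the question is answered in terms of the Bernstein widths
$$b_m=\sup_{\dim V=m}\ \inf_{y\in V\setminus\{0\}}\frac{\rho(y)}{\|y\|},\tag{3}$$
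where $V$ runs over subspaces of $\mathscr F$, and $b_m=0$ if $m>\dim\mathscr F$. Theorem 3 shows that no radial rule is universally consistent if $b_m\ge\exp(-m^c)$, whatever the norms. For Hilbertian $\rho$, it suffices that $b_m\ge\exp(-e^{cm})$. Theorem 5 gives a strongly universally consistent radial rule when $b_m\le\exp(-e^{4m})$.

## 2. Main results

We begin with one lemma for each theorem. The first uses only the homogeneity of a norm, which will replace differentiability.

**Lemma 1.** *Let $N$ be a seminorm on $\mathbb R^m$, and let $\zeta_1,\dots,\zeta_m$ be independent with a common Schwartz density. Put $y=(u_a+\sigma_a\zeta_a)_{a\le m}$, where $\sigma_a>0$, $|u_a|\le A\sigma_a$ and $A\ge1$. For each integer $p\ge0$, the $p$-th distributional derivative on $\mathbb R$ of the law of $\log N(y)$ has total variation at most $C_p(Am)^p$. The constant depends only on $p$ and on the density.*

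**Proof.** Let $f$ be the density of $y$ and $f_t$ that of $e^ty$. The map $t\mapsto f_t$ is smooth in $L^1$, and
$$\|\partial_t^pf_t\|_1=\|(\mathcal E_1+\dots+\mathcal E_m)^pf\|_1,\qquad \mathcal E_af=\partial_a(y_af).$$
In the variable $\zeta=(y_a-u_a)/\sigma_a$, the operator $\mathcal E_a$ is $f\mapsto\partial_\zeta((\zeta+u_a/\sigma_a)f)$. So each of the $m^p$ terms has norm at most $C_pA^p$. Multiplying $y$ by $e^t$ translates $\log N(y)$ by $t$, and taking images of measures does not increase total variation. □

The second lemma is a form of the interior ball property in optimal partial transport [2].

**Lemma 2.** *Let $0<\varepsilon<1$ and $\mu(A)\le\varepsilon^2$. There are a closed set $G$ with $\mu(G)\ge1-\varepsilon$, and a measure $\Pi$ on $\mathscr F^2$ with first marginal $\mu|_A$ and second marginal at most $\varepsilon\mu$, such that $\rho(y-z)\le\inf_{x\in G}\rho(y-x)$ for $\Pi$-almost every $(y,z)$.*

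**Proof.** The measures with these marginal constraints form a tight, weakly closed set containing $\mu|_A\otimes\mu$. Let $\Pi$ minimize the integral of $\rho(y-z)/(1+\rho(y-z))$ over this set. Let $\lambda$ be $\varepsilon\mu$ minus the second marginal of $\Pi$, and put $G=\operatorname{supp}\lambda$. Then $\varepsilon\mu(G)\ge\lambda(G)\ge\varepsilon-\varepsilon^2$.

Suppose $\rho(y-x)<\rho(y-z)$ for some $(y,z)\in\operatorname{supp}\Pi$ and $x\in G$. Take a small part of $\Pi$ near $(y,z)$ and redistribute its second coordinate proportionally to $\lambda$ near $x$. This preserves the constraints and lowers the cost, a contradiction. □

### 2.1. Inconsistency of radial classifiers

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that either*

*(a) $b_m\ge\exp(-m^c)$ for all large $m$; or*

*(b) $b_m\ge\exp(-e^{cm})$ for all large $m$, and $(\mathscr F,\rho)$ is an inner product space or, more generally, is linearly isometric to a subspace of $L^p$ with $1\le p\le2$.*

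*Then for every $\varepsilon>0$ there is a probability measure $\mu$ with bounded support in $\mathscr F$ such that, for every radial rule, some regression function $\eta$ satisfies*
$$L^*\le\varepsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb EL_n\ge\tfrac12-\varepsilon .$$

The measure $\mu$ is chosen before the rule, so the rule may know $\mu$. When $\rho=\|\cdot\|$ and the dimension is infinite, $b_m=1$ for all $m$. In finite dimension Theorem 5 below applies. This gives the following characterization.

**Corollary 4.** *A separable Banach space, with its own norm, admits a universally consistent radial rule if and only if it is finite-dimensional.*

Most of $\mu$ will sit on the leaves of a tree and a small part near its nodes, an idea due to Preiss [13]. Here the tree is random and Gaussian. We show that a small change of $\eta$ near the nodes exactly cancels, as seen from a typical leaf, a change in the label of that leaf's class. Le Cam's method of two priors then applies.

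**Proof of Theorem 3.** The absolute constant $\gamma\in(0,1)$ is fixed in Step 5. The letter $C$ denotes absolute constants that do not depend on $\gamma$. The integer $j_0$ is sufficiently large in terms of $\gamma,\varepsilon$ and the space, and all levels $j,l,J$ are at least $j_0$. We use Gaussian concentration and Anderson's inequality [11]. The latter says that translating a symmetric convex set cannot increase its centered Gaussian measure.

**Step 1. A family of Gaussian vectors.** We use the following form of Dvoretzky's theorem [7]. For an absolute $C_0\ge1$, every normed space of dimension at least $e^{C_0d}$ contains a $d$-dimensional subspace that is 2-isomorphic to a Euclidean space. For subspaces of $L^p$, $1\le p\le2$, dimension $C_0d$ suffices.

Set $c=\gamma/(2C_0)$ and $a_d=\exp(-e^{\gamma d})$. Apply this result to $\rho$, on a subspace of the least required dimension $m$ on which $\rho\ge b_m\|\cdot\|/2$. Under (a) or (b) we obtain, for all $d\ge d_0$, vectors $e_{d,1},\dots,e_{d,d}$ with
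$$\frac{|t|_2}{2\sqrt d}\le\rho\Big(\sum_it_ie_{d,i}\Big)\le\frac{|t|_2}{\sqrt d}\quad(t\in\mathbb R^d),\qquad\|e_{d,i}\|\le a_d^{-1/4}.\tag{4}$$
Increase $d_0$ so that $a_{d+1}\le a_d/4$ and $2^da_d^{1/4}\le e^{-d^2}$ for $d\ge d_0$. Different blocks need not be linearly independent. The coefficients of a vector will always mean those given by its construction.

For $0<r\le a_{d_0}$ and independent standard normal variables $g_{d,i}$, put
$$\sigma_d(r)=2^d\min(r,a_d),\qquad T(r)=\sum_{d\ge d_0}\sigma_d(r)\sum_{i\le d}g_{d,i}e_{d,i}.$$
The series converges in $\mathscr F$, since $\sum_{d,i}\sigma_d(r)\|e_{d,i}\|\le C\sqrt r$. Let $D=D(r)=\max\{d:a_d\ge r\}$. Summing geometric series and using (4) gives
$$\sum_d\sigma_d(r)\le6\sigma_D(r),\qquad\sum_d\frac{\sigma_d(r)^2}d\le\frac{C\sigma_D(r)^2}D,\qquad\frac{\sigma_D(r)}3\le\mathbb E\rho(T(r))\le6\sigma_D(r).\tag{5}$$

Let $q=2^{-1/20}$. By continuity, we can choose decreasing $r_j$ with $\mathbb E\rho(T(r_j))=q^j$. Write $T_j$, $D_j$ and $\sigma_{j,d}$ for the corresponding objects. By (5), $q^j/6\le2^{D_j}r_j\le3q^j$, and hence
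$$D_j\sim\gamma^{-1}\log j .$$
For $l\le J$, the inequality $a_{d+1}\le a_d/4$ gives $2^{D_J-D_l}\le2\sqrt{r_l/r_J}$. Therefore
$$\sigma_{l,d}/\sigma_{J,d}\le r_l/r_J\le Cq^{-2(J-l)}.\tag{6}$$
By (4), the middle sum in (5) bounds the squared Lipschitz constant of $\rho(T(r))$ as a function of the $g_{d,i}$. Thus
$$\mathbb P\big(|\rho(T_j)-q^j|\ge tq^j\big)\le2e^{-t^2D_j/C}.\tag{7}$$

There is also an absolute $\beta\in(0,1)$ such that
$$\mathbb P\big(\rho(T_l)\le q^{j+1}\big)\le e^{-2\beta D_j(j-l+1)},\qquad l\le j.\tag{8}$$
Indeed, by Anderson's inequality this probability can only increase when $l$ is increased or blocks are deleted. Replacing $l$ by $j$ and using (7) gives the bound $e^{-D_j/C}$. Alternatively, replace $l$ by $l'=\lceil(l+j)/2\rceil$ and keep only the block $d=D_{l'}\ge D_j/2$. A standard normal vector $g\in\mathbb R^d$ satisfies $\mathbb P(|g|_2\le t\sqrt d)\le(t\sqrt e)^d$, so this gives the bound $(Cq^{(j-l)/2})^d$. Use the first bound when $j-l$ is below a large absolute constant, and the second otherwise.

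**Step 2. A random tree.** Consider a tree with root at level $j_0$, in which each node of level $j-1$ has $N_j=\lfloor e^{\beta D_j}\rfloor$ children. Put
$$w_j=(N_{j_0+1}\cdots N_j)^{-1}\ge e^{-j^2}.$$
Give each node of level $j>j_0$ an independent displacement distributed as
$$\sum_{d,i}(\sigma_{j-1,d}^2-\sigma_{j,d}^2)^{1/2}g_{d,i}e_{d,i}.$$
Let $c_v$ be the sum of the displacements from the root to the node $v$.

At level $j$, the $\mathscr F$-norms of the displacements are subgaussian with parameter $Cq^{j/2}$. Their expected maximum is at most $Cjq^{j/2}$, which is summable. So, almost surely, $c_v$ converges along every infinite path $\theta$ to a point $x(\theta)$, uniformly in $\theta$. Let $\nu$ be the image under $x(\cdot)$ of the uniform measure on paths. Let $\nu_v$ be the part of $\nu$ that comes from paths through $v$.

Let $\theta,\theta'$ be independent uniform paths, independent of the displacements. Put $x=x(\theta)$ and $x'=x(\theta')$, and let $\Lambda$ be the level of their last common node. Then $\mathbb P(\Lambda\ge l)=w_l$, and given $\Lambda=l$ the difference $x-x'$ is distributed as $\sqrt2\,T_l$. We have $\sqrt2q^{j+1}=q^{j-9}$ and $w_l\le w_je^{\beta D_j(j-l)}$ for $l\le j$. Summing (8) over $l$, and using $w_{j+1}\le w_j/2$, we get for integers $\Delta\ge0$
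$$\mathbb P\big(\rho(x-x')\le q^{j-9}\big)\le w_j,\qquad\mathbb P\big(\rho(x-x')\le q^{j-9},\ \Lambda\le j-\Delta\big)\le w_je^{-\beta D_j\Delta}.\tag{9}$$
In particular, $\nu$ almost surely has no atoms.

Choose $j_1>j_0$ so that, with probability at least $1-1/j_0$, every $\nu_v$ of level $j_1$ has support of $\rho$-diameter at most $q^{j_0}$. These finitely many measures are almost surely mutually singular. To see this, take distinct nodes $v,v'$ of level $j_1$. Let $A_j$ be the union of the balls $B_{c_u,q^{j-1}}$ over the descendants $u$ of $v$ at level $j$. By (7), $\mathbb E\nu_v(A_j^c)\to0$. By Anderson's inequality and (8),
$$\mathbb E\nu_{v'}(A_j)\le w_j^{-1}\,\mathbb P\big(\rho(T_{j_1})\le q^{j-1}\big)\le e^{\beta jD_j-2\beta D_{j-2}(j-1-j_1)}\longrightarrow0.$$

**Step 3. Distances have smooth densities.** We measure distances on the logarithmic scale
$$z_j(u)=j+\log_{1/q}\rho(u).$$
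For $\chi\in C_c^\infty(\mathbb R)$ and $|\tau|\ge1$, put $\psi(u)=\chi(z_j(u))e^{i\tau z_j(u)}$, with $\psi(0)=0$.

Suppose $Z=\sum\sigma_d\zeta_{d,i}e_{d,i}$, where $0<\sigma_d\le2^da_d$ and the $\zeta_{d,i}$ are as in Lemma 1. Suppose the coefficients of $u$ satisfy $|u_{d,i}|\le Ad\sigma_d$, with $A\ge1$. Then, for $p\ge1$,
$$|\mathbb E\psi(u+Z)|\le C_p\Big(\frac{A(j+\log|\tau|)^3}{|\tau|}\Big)^p,\tag{10}$$
where $C_p$ depends only on $p$, $\chi$ and the law of the $\zeta_{d,i}$.

To prove (10), delete the blocks with $d>d_1=\lfloor j+\log|\tau|\rfloor$. The $\rho$-Lipschitz constant of $\psi$ is $O(|\tau|q^{-j})$, so the error is $O(A|\tau|q^{-j}e^{-d_1^2})\le C_pA|\tau|^{-p}$. Apply Lemma 1 to the remaining coordinates, of which there are at most $d_1^2$, with $Ad_1$ in place of $A$. Integrating by parts $p$ times gives (10).

It follows that $z_j(u+Z)$ has a smooth density on $\mathbb R$. On $[3,9]$, its derivative of order $p\in\{0,1,2\}$ is bounded by
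$$C(Aj^3)^{p+1.0001}.\tag{11}$$
For this, take $\chi=1$ near $[3,9]$ and apply Fourier inversion. Use the trivial bound for $|\tau|\le(Aj^3)^{1.00001}$, and (10) with a large fixed exponent beyond.

From now on fix $\chi$ with values in $[0,1]$, supported in $[5,7]$, and such that $\sum_{j\in\mathbb Z}\chi(z+j)=1$. Write $\nu^\theta=\nu_v$, where $v$ is the node of $\theta$ at level $j_1$. Let $f_j$ be $\chi$ times the image of $\nu^\theta$ under $y\mapsto z_j(y-x)$. We claim that $f_j$ almost surely has a $C^2$ density, denoted by the same letter, and that
$$\mathbb E\|f_j''\|_\infty\le Cj^{300}w_j.\tag{12}$$

The Fourier transform of $f_j$ is $\hat f_j(\tau)=\int\psi(y-x)\,\nu^\theta(dy)$. By (9), $\mathbb E|\hat f_j(\tau)|\le w_j$ for every $\tau$. So (12) will follow from
$$\mathbb E|\hat f_j(\tau)|\le Cw_j|\tau|^{-4}\qquad\text{for }|\tau|\ge j^{100}.\tag{13}$$
Put $\Delta=\lfloor\frac1{20}\log_{1/q}|\tau|\rfloor$ and $J=j+\Delta$. Since $N_j$ is large, $w_J/w_j$ and $e^{-\beta D_j\Delta}$ are both at most $|\tau|^{-8}$. If $J\le j_1$, the mass of $\nu^\theta$ is at most $w_J$, and (13) holds.

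Otherwise, split $\nu^\theta$ into the measures $\nu_v$ of level $J$. The one on the path $\theta$ contributes at most $w_J$. Condition on $\theta$, on all displacements up to level $J$, and on the subtree below the node of $\theta$ at level $J$. This determines $x$. The other terms $\int\psi(y-x)\,\nu_v(dy)$ are then independent and bounded by $w_J$. Their means are $w_J\Psi(c_v-x)$, where $\Psi(u)=\mathbb E\psi(u+T_J)$. By (9), the expected sum of their variances is at most $w_Jw_j$. Hence
$$\mathbb E|\hat f_j(\tau)|\le w_J+\sqrt{w_Jw_j}+\mathbb E\big[|\Psi(U)|;\ \Lambda<J\big],$$
where $U=c_{v'}-x$ and $v'$ is the node of $\theta'$ at level $J$. On $\{\Lambda<J\}$, the vector $x'-x$ is $U$ plus an independent copy of $T_J$. We split the last expectation into three parts.

* The event $\Lambda\le j-\Delta$ contributes at most $w_j|\tau|^{-8}$, by (9).
* If $\rho(U)>q^{j-8}$, then (7) gives
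$$|\Psi(U)|\le\mathbb P\big(\rho(T_J)>q^{j-8}-q^{j-7}\big)\le e^{-|\tau|^{1/20}}\le w_j|\tau|^{-4}.$$
* The remaining event has probability at most $2w_j$, by (9) and because $\mathbb P(\rho(T_J)\le q^{j-9}-q^{j-8})\ge1/2$. Given any value of $\Lambda$ in $(j-\Delta,J)$, the coefficients $U_{d,i}$ are centered normal, with standard deviations at most $C|\tau|^{1/5}\sigma_{J,d}$ by (6). So, outside an event of probability at most $e^{-|\tau|^{1/20}}$, they all satisfy $|U_{d,i}|\le|\tau|^{1/2}d\sigma_{J,d}$. In that case (10) with $p=10$ gives $|\Psi(U)|\le C|\tau|^{-4}$.

This proves (13), and hence (12).

**Step 4. Clouds near the nodes.** Fix $j>j_0$ and a node $v$ of level $j-1$. Let $e_*=e_{d,1}/\rho(e_{d,1})$ with $d=D_{j-1}$. Let $S$ be uniform on $[0,3]$, and let the $\zeta_{d,i}$ have a fixed smooth density supported in $[-1,1]$, all these variables being independent. Put
$$Z=\frac1{2000}\sum_{d,i}\sigma_{j-1,d}\,\zeta_{d,i}e_{d,i},\qquad V=c_v+q^jSe_*+Z,$$
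and let $Z'$ be an independent copy of $Z$. By (4) and (5), $\rho(Z)\le q^j/100$. Define
$$\delta_0=j^{-10^5},\qquad\delta_{s+1}=\delta_s^{1.1},\qquad M_s=\lceil\delta_s^{-1.14}\rceil.$$

Given the tree, draw independent copies $V_{s,i}$ of $V$, for $s\ge0$ and $1\le i\le M_s$. The *cloud* $Q_{s,i}$ is the law of $V_{s,i}+\delta_sZ'$ with $V_{s,i}$ held fixed, multiplied by the mass
$$\frac{w_{j-1}}{j^2\,2^sM_s}.$$
Do this independently at all nodes. The total mass of the clouds is $\sum_{j>j_0}2j^{-2}\le2/j_0$. Our measure will be a realization of
$$\mu=\frac1W\Big(\nu+\sum_QQ\Big),$$
where $W\le1+2/j_0$ is the normalizing constant. Its support is almost surely bounded in $\mathscr F$.

Now let $v$ be the node of $\theta$ at level $j-1$. Let $E_j$ be the event that $\rho(x-c_v)\le q^{j-2}$ and that the coefficients of $x-c_v$ are bounded by $jd\sigma_{j-1,d}$. Since $x-c_v$ is distributed as $T_{j-1}$,
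$$\mathbb P(E_j^c)\le2e^{-D_{j-1}/C}+e^{-j}.\tag{14}$$

Fix the tree and $\theta$, and assume $E_j$. For $0\le\delta\le1$, let $\lambda_\delta$ be the density of $z_j(V+\delta Z'-x)$. For $\delta>0$, let $\varphi$ be its conditional density given $V$. On $[3,9]$,
$$\lambda_\delta\ge1/C,\qquad\lambda_\delta+|\lambda_\delta'|\le Cj^9,\qquad|\varphi^{(p)}|\le C(j^4/\delta)^{p+1.0001}\quad(p=0,1,2).\tag{15}$$

The upper bounds follow from (11). For $\lambda_\delta$, condition on $S,Z'$ and take $A=Cj$. For $\varphi$, use the randomness of $\delta Z'$ and take $A=Cj/\delta$.

For the lower bound, condition on $Z,Z'$. The function $S\mapsto q^{-j}\rho(V+\delta Z'-x)$ is 1-Lipschitz. It is less than $q^{-3}$ at $S=0$ and greater than $q^{-9}$ at $S=3$. So the preimage of any interval $I\subset[q^{-3},q^{-9}]$ has measure at least $|I|$.

Finally, $z_j(V-x)$ and $z_j(V+\delta Z'-x)$ differ by at most $\delta$ whenever one of them lies in $[3,9]$.

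**Step 5. The clouds reproduce $f_j$ exactly.** The tree and $\theta$ remain fixed, $E_j$ holds, and expectations are over the $V_{s,i}$. We define residuals $R_s$, starting from $R_0=f_j$. Let $\varphi_{s,i}$ be the density $\varphi$ for $V=V_{s,i}$ and $\delta=\delta_s$. Put
$$\alpha_{s,i}=\frac{R_s}{\lambda_{\delta_s}}\big(z_j(V_{s,i}-x)\big),\qquad R_{s+1}=R_s-\frac1{M_s}\sum_{i=1}^{M_s}\alpha_{s,i}\varphi_{s,i},$$
where the quotient is zero outside the support of $R_s$. The support grows by at most $\delta_s$ on each side at stage $s$. So every $R_s$ is a $C^2$ function supported in $[4,8]$.

Condition on the stages before $s$, and abbreviate $\delta=\delta_s$, $R=R_s$, $g=R/\lambda_\delta$, $\alpha=\alpha_{s,1}$ and $\varphi=\varphi_{s,1}$. We have
$$\mathbb E[\alpha\varphi](z)=\lambda_\delta(z)\,\mathbb E\big[g(z_j(V-x))\ \big|\ z_j(V+\delta Z'-x)=z\big].$$
This differs from $R(z)$ by at most $\lambda_\delta(z)\int_{z-\delta}^{z+\delta}|g'|$. By (15) and the inequality $\|R\|_2\le C\|R'\|_2$,
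$$\|\mathbb E[\alpha\varphi]-R\|_2\le Cj^{18}\delta\|R'\|_2,\qquad\mathbb E\alpha^2=\int g^2\lambda_0\le Cj^9\|R\|_2^2.$$
When $\alpha\ne0$, the function $\varphi$ is supported within $\delta$ of $z_j(V_{s,1}-x)$. Hence (15) also gives
$$\mathbb E\|\alpha\varphi\|_2^2\le Cj^{14}\delta^{-1.0001}\|R\|_2^2,\qquad\mathbb E\|\alpha\varphi''\|_2^2\le Cj^{35}\delta^{-5.0002}\|R\|_2^2,$$
$$\|\mathbb E[\alpha\varphi'']\|_2\le Cj^{13}\delta^{-3.0001}\big\|(|g|\lambda_0)*\mathbb 1_{[-\delta,\delta]}\big\|_2\le Cj^{22}\delta^{-2.0001}\|R\|_2.$$

Write $[R]=(\mathbb E\|R\|_2^2)^{1/2}$, the expectation now being over all stages. Integration by parts gives $[R']^2\le[R][R'']$. Averaging $M_s$ independent terms divides the variance by $M_s$. Since $\delta_s\le j^{-10^5}$, the estimates above yield
$$[R_{s+1}]\le\delta_s^{-0.001}\Big(\delta_s\sqrt{[R_s][R_s'']}+\delta_s^{0.07}[R_s]\Big),\qquad[R_{s+1}'']\le[R_s'']+\delta_s^{-2.001}[R_s].$$

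With $K=C\delta_0^{-1}\|f_j''\|_\infty$, we deduce that
$$[R_s]\le K\delta_s^{0.6},\qquad[R_s'']\le K\delta_s^{-1.275}\qquad(s\ge0).$$
The case $s=0$ holds by the choice of $K$. The induction step reduces to
$$\delta_s^{0.6615}+\delta_s^{0.669}\le\delta_s^{0.66},\qquad\delta_s^{-1.275}+\delta_s^{-1.401}\le\delta_s^{-1.4025}.$$

In particular, $R_s\to0$ in $L^2$ almost surely. Thus $f_j$ is the image, under $y\mapsto z_j(y-x)$, of the signed measure $\sum_{s,i}h_{s,i}Q_{s,i}$, where $h_{s,i}=j^22^s\alpha_{s,i}/w_{j-1}$. These coefficients satisfy
$$\mathbb E\sum_{s,i}h_{s,i}^2\le\frac{Cj^{13}K^2}{w_{j-1}^2}\sum_s4^sM_s\delta_s^{1.2}\le\frac{Cj^{13}K^2}{w_{j-1}^2}.$$
Take square roots, then average over the tree and $\theta$ using (12):
$$\mathbb E\Big[\Big(\sum_{s,i}h_{s,i}^2\Big)^{1/2};\ E_j\Big]\le Cj^C\frac{w_j}{w_{j-1}}=\frac{Cj^C}{N_j}.\tag{16}$$
Recall that $D_j\sim\gamma^{-1}\log j$, and that $C$ and $\beta$ do not depend on $\gamma$. We now fix $\gamma$ so small that the bounds (14) and (16) are at most $j^{-2}$ for large $j$.

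**Step 6. Hiding the label.** Suppose that all the events $E_j$ and the diameter bound of Step 2 hold. Collect the coefficients from all levels into a family $h=(h_Q)$, with $h_Q=0$ for clouds attached to nodes off the path $\theta$. Put $H(\theta)=|h|_2$ in this case, and $H(\theta)=\infty$ otherwise. By (14) and (16),
$$\mathbb E\min(1,H)\le3/j_0.$$
For $0<\rho(u)\le q^{j_0}$ we have $\sum_{j>j_0}\chi(z_j(u))=1$, and $\nu$ has no atoms. Summing Step 5 over $j$ shows that, almost surely on $\{H<\infty\}$,
$$\nu^\theta(B_{x,r})=\sum_Qh_Q\,Q(B_{x,r})\qquad\text{for every }r\ge0.\tag{17}$$
The series converges absolutely because $h$ is bounded.

Fix a realization of the tree and of the clouds for which the almost sure statements above hold and $\int\min(1,H)\,d\theta\le3/j_0$. This fixes $\mu$.

We now choose $\eta$ at random. Give the nodes of level $j_1$ independent uniform signs $\xi_v$. Independently, give the clouds independent variables $\xi_Q$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Define $\eta$ by
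$$(2\eta-1)\mu=\frac1W\Big(\sum_v\xi_v\nu_v+\sum_Q\xi_QQ\Big).$$
The $\nu_v$ are mutually singular, so $L^*\le2/j_0$ for every $\xi$.

Fix a path $\theta$ satisfying (17), and let $v$ be its node at level $j_1$. Replace $\xi_v=1$ by $\xi_v=-1$, and each $\xi_Q$ by $\xi_Q+2h_Q$. If the new values lie in $[-1,1]$, then (17) shows that the law of $(\rho(x-X_1),Y_1)$ is unchanged. So is the law of $g_n(x)$, for every radial rule and every $n$.

The square root of the density of $\xi_Q$ has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products. Hence the laws of $(\xi_Q)$ and $(\xi_Q+2h_Q)$ are at total variation distance at most $\min(1,\pi H(\theta))$. By a maximal coupling, the same bound holds for the conditional laws of $g_n(x)$ given $\xi_v=1$ and given $\xi_v=-1$. Therefore
$$\mathbb P\Big(g_n(x)\ne\frac{1+\xi_v}2\Big)\ge\frac12\big(1-\pi\min(1,H(\theta))\big).$$

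Integrating over $\theta$ shows that, for every $n$, the average of $\mathbb EL_n$ over $\xi$ is at least $(1-3\pi/j_0)/(2W)$. For large $j_0$ this exceeds $1/2-\varepsilon$, and $2/j_0\le\varepsilon$. By the reverse Fatou lemma, some $\xi$ has $\limsup_n\mathbb EL_n\ge1/2-\varepsilon$. □

### 2.2. Strong consistency of a radial classifier

Let $K_j(x,y)=(1-2^j\rho(x-y))_+$. Let $J_n(x)$ be the largest $j\in\{1,\dots,n\}$ such that $B_{x,2^{-j-1}}$ contains at least $k=k(n)$ training points. Define
$$\eta_n(x)=\frac1{J_n(x)}\sum_{j=1}^{J_n(x)}\frac{\sum_iY_iK_j(x,X_i)}{\sum_iK_j(x,X_i)},\qquad g_n(x)=\mathbb 1_{\{\eta_n(x)>1/2\}},\tag{18}$$
with $\eta_n(x)=0$ if there is no such $j$. This rule averages kernel estimates over dyadic bandwidths down to twice the $k$-NN radius.

**Theorem 5.** *Suppose that $b_m\le\exp(-e^{4m})$ for all large $m$. If $k/n\to0$ and $k/\log n\to\infty$, then the radial rule (18) is strongly universally consistent.*

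The conditions on $k$ are those of [17, Theorem 3]. No condition such as (2) is needed.

**Proof.** Fix $R\ge1$ and let $U_R=\{x:\|x\|\le R\}$. For $x\in\operatorname{supp}\mu$ put
$$Z_j(x)=\int K_j(x,y)\,\mu(dy),\qquad P_jf(x)=\frac1{Z_j(x)}\int K_j(x,y)f(y)\,\mu(dy).$$
We first show that, for large $j$ and all $y$,
$$\int_{U_R\cap B_{y,2^{-j}}}\frac{\mu(dx)}{Z_j(x)}\le48j.\tag{19}$$

Put $h=2^{-j}$, $t=h/(16R)$ and $m=\lceil0.3\log j\rceil$. Suppose there are $x_1,\dots,x_m\in U_1$, each at $\rho$-distance at least $t$ from the span of its predecessors. Bounding the coefficients of a vector in their span from the last to the first gives $\|\cdot\|\le(1+1/t)^m\rho$ on that span. Then $b_m\ge(t/2)^m$, which contradicts $b_m\le\exp(-j^{1.2})$ for large $j$.

So $U_R$ lies within $\rho$-distance $h/16$ of a subspace of dimension less than $m$. The approximants of the points of $U_R\cap B_{y,h}$ lie in a ball of radius $17h/8$ of that subspace. By a volume comparison, this ball is covered by $24^m\le24j$ balls of radius $3h/16$. Hence $U_R\cap B_{y,h}$ is covered by at most $24j$ Borel sets $Q$ of diameter at most $h/2$. On each of them $Z_j\ge\mu(Q)/2$, and (19) follows.

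Next we show that, for $\mu$-almost every $x$,
$$\frac1J\sum_{j=1}^J|P_j\eta(x)-\eta(x)|\longrightarrow0.\tag{20}$$
By Lusin's theorem, $\eta$ is continuous on a compact set whose complement $A$ has measure at most $\varepsilon^2$. The two norms define the same topology on this compact set. For $x\in\operatorname{supp}\mu\setminus A$, it follows that
$$|P_j\eta(x)-\eta(x)|\le P_j\mathbb 1_A(x)+o(1).$$

Take $G$ and $\Pi$ from Lemma 2, and let $\delta(y)$ be the $\rho$-distance from $y$ to $G$. For $\Pi$-almost every $(y,z)$,
$$K_j(x,y)\le K_j(x,z)+2^j\delta(y)\mathbb 1_{\{\rho(x-y)\le2^{-j}\}}.$$
Integrating with respect to $\Pi$ gives $P_j\mathbb 1_A\le\varepsilon+u_j$, where
$$u_j(x)=\frac1{Z_j(x)}\int_{B_{x,2^{-j}}}2^j\delta(y)\,\mu(dy).$$
If $x\in G$, only points with $\delta(y)\le2^{-j}$ occur in this integral. As in the classical estimate of the Marcinkiewicz integral, Fubini's theorem and (19) give, for large $j_*$,
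$$\int_{G\cap U_R}\sum_{j\ge j_*}\frac{u_j}j\,d\mu\le48\int\sum_j2^j\delta(y)\mathbb 1_{\{2^j\delta(y)\le1\}}\,\mu(dy)\le96.$$
By Kronecker's lemma, $J^{-1}\sum_{j\le J}u_j\to0$ almost everywhere on $G\cap U_R$. Letting $R\to\infty$, the upper limit in (20) is at most $\varepsilon$ on a set of measure at least $1-\varepsilon-\varepsilon^2$. Since $\varepsilon$ is arbitrary, (20) holds.

Finally, fix $x\in\operatorname{supp}\mu$ satisfying (20), and let $0<t\le1/2$. Denote by $T_j$ and $S_j$ the numerator and the denominator of the $j$-th quotient in (18). By Bernstein's inequality, each of the bounds
$$|S_j-nZ_j(x)|\le t(nZ_j(x)+k),\qquad|T_j-nZ_j(x)P_j\eta(x)|\le t(nZ_j(x)+k)$$
fails with probability at most $2e^{-t^2k/4}$. Since $k/\log n\to\infty$, almost surely they hold for all $j\le n$ once $n$ is large. For $j\le J_n(x)$ we have $S_j\ge k/2$. These bounds then give $nZ_j(x)+k\le6S_j$, and so
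$$|T_j/S_j-P_j\eta(x)|\le12t.$$
Also $J_n(x)\to\infty$ almost surely, because $k/n\to0$. With (20), this shows that $\eta_n(x)\to\eta(x)$ almost surely.

By Fubini's theorem and dominated convergence, $\int|\eta_n-\eta|\,d\mu\to0$ almost surely. The inequality $L_n-L^*\le2\int|\eta_n-\eta|\,d\mu$ of [5, Theorem 2.2] completes the proof. □

**Conclusion.** In the usual functional settings, every radial rule needs some assumption on $(\mu,\eta)$ in order to be consistent. For Hölder or Sobolev curves compared in any $L^p$ norm, $1\le p\le\infty$, trigonometric polynomials show that $b_m$ decays at most polynomially, so Theorem 3(a) applies. For periodic curves that are bounded and analytic in a strip, compared in $L^2$, the decay is at most exponential, so Theorem 3(b) applies.

For $\mathscr F=L^2[0,1]$ and $\rho(y)^2=\sum_i\omega_i^2\langle y,\phi_i\rangle^2$, with an orthonormal basis $(\phi_i)$ and weights $1\ge\omega_1\ge\omega_2\ge\dots>0$, we have $b_m=\omega_m$. If $\omega_m=\exp(-e^{am})$, no radial rule is universally consistent for $0<a\le c$, while rule (18) is strongly universally consistent for $a\ge4$.

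We have not determined the critical value of $a$, nor whether the doubly exponential threshold holds for every norm. Rules tuned by cross-validation on $D_n$ use distances between training points and are not covered by (1).
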